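\documentclass[envcountsame]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}[1]{\mathcal{H}^{c}_{#1}}
\newcommand{\Hcc}[1]{\mathcal{H}^{2c}_{#1}}
\newcommand{\Gr}[1]{\mathcal{G}_{#1}}
\newcommand{\la}{\leftarrow}
\newcommand{\Rot}{\mathit{Rot}}
\newcommand{\Shift}{\mathit{Shift}}

\begin{document}

\title{Minimum Reduction Cores of Second-Order Horn Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tourret and Cropper showed that, modulo variable unification, SLD-resolution reduces the connected second-order Horn clauses of arity at most $a$ to a finite set, and that this fails for the 2-connected dyadic clauses. We study the smallest such sets, for function-free definite clauses with non-empty bodies and distinct predicate variables. For every $a\ge2$ and each of the two fragments, we give $a+1$ clauses with at most two body literals from which resolution with factoring derives the whole fragment, with no further unification. We prove that $a+1$ is optimal. For SLD-resolution modulo unification, the optimum is again $a+1$ for the connected fragment. For the 2-connected clauses with at most $n$ body literals it is $n^{(2a/3-1)n}2^{\pm O(n)}$ for fixed $a\geq 2$, and we determine it exactly for $a=2$.
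\end{abstract}

\section{Introduction}

An infinite set of clauses can sometimes be replaced by a few of its members from which the others can be derived. Such a finite subset, when none of its clauses is superfluous, is a \emph{reduction core}. Tourret and Cropper \cite{tc19} proved that the connected second-order Horn clauses of bounded arity have a core whose clauses have at most two body literals. They also proved that the dyadic clauses that are 2-connected (connected, with every variable in at least two literals) have no core.

These results concern SLD-resolution \emph{modulo variable unification}, where any variables of a derived clause may be identified afterwards. For instance, consider the clauses:
\begin{center}
\begin{tabular}{l}
$C_1=P_0(x,y)\la P_1(x,u),P_2(v,y)$\\
$C_2=P_0(x,y)\la P_1(x,u),P_2(u,y)$\\
$C_3=P_0(x,y)\la P_1(x,y)$
\end{tabular}
\end{center}
A derivation of $C_1$ counts as one of $C_2$, although the step between them is not an inference. Factoring, which is an inference of standard resolution, cannot make this step: it merges two literals, and turns $C_1$ into $C_3$.

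We show that factoring is nevertheless enough, for both fragments and at every arity, and that very few clauses are needed. For example, every 2-connected dyadic clause can be derived by resolution and factoring from the following theory, and two clauses do not suffice:
\begin{center}
\begin{tabular}{l}
$P_0(x)\la P_1(x,y),P_2(x,y)$\\
$P_0(x,y)\la P_1(x),P_2(y)$\\
$P_0(x,y)\la P_1(y,x)$
\end{tabular}
\end{center}
By contrast, SLD-resolution modulo unification needs $n^{n/3}2^{\pm O(n)}$ clauses of this fragment to reach those with at most $n$ body literals.

\subsection{Motivation}

In Inductive Logic Programming (ILP), second-order clauses serve as templates for the programs that a system may learn \cite{mlt15}. The search space grows with the number of templates \cite{ct20}, so the size of a core matters as much as its existence. Tourret and Cropper leave open what the cores are, how large they are, and what happens to the 2-connected fragment beyond arity two. We address all three questions.

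\subsection{Contributions}

All our results concern function-free definite clauses with non-empty bodies, pairwise distinct predicate variables, and arities between $1$ and $a$.
\begin{itemize}
\item For SLD-resolution modulo unification, we show that a smallest core of the connected fragment has exactly $a+1$ clauses (Sect.~\ref{sec:conn}).
\item In the same setting, we show that the irreducible 2-connected dyadic clauses with at least three body literals are exactly those that encode simple 3-connected cubic graphs. This yields a smallest core for each bound $n\ge2$ on the body size (Sect.~\ref{sec:two}). For every fixed $a\ge2$, the corresponding size is $n^{(2a/3-1)n}2^{\pm O(n)}$ (Sect.~\ref{sec:high}).
\item Our main result is that, for resolution with factoring and no further unification, the connected and the 2-connected fragment both have cores of $a+1$ clauses of body size at most two, for every $a\ge2$. No smaller core exists, whatever its body sizes (Sect.~\ref{sec:rcore}).
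\item We show that a connected clause with at least four body literals is obtained, without further unification, by resolving two shorter connected clauses and factoring. The number four is optimal for $a\ge3$ (Sect.~\ref{sec:rconn}).
\item Modulo unification, the analogous threshold for 2-connected clauses is $\Theta(a)$. We also prove the conjecture of \cite{tc19} that triadic 2-connected clauses cannot all be reduced in this stepwise way to four body literals (Sect.~\ref{sec:rtwo}).
\end{itemize}

\section{Related Work}

\subsubsection{Derivation Reduction.}
Cropper and Muggleton \cite{cm14} reduced sets of templates by entailment, and Cropper and Tourret \cite{ct18} introduced reduction by derivation. The closest work to ours is \cite{tc19}. Besides the two results above, it shows that standard resolution reduces the 2-connected dyadic fragment to body size two, and that this stepwise reduction fails at arity three. We take from it the graph encoding, the use of spanning trees, the counting of variables across a partition of a clause, and the idea of factoring premises that overlap.

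Cropper and Tourret \cite{ct20} later computed reductions of small fragments and showed that, with plain SLD-resolution, even the connected dyadic fragment has no core. They describe the convention of \cite{tc19} as allowing factorisation. Section~\ref{sec:res} shows how far factoring can replace that convention.

\subsubsection{Template Specialisation.}
Patsantzis and Muggleton \cite{pm22} obtain templates by specialising \emph{matrix metarules}, whose literals share no variables. Theorem~\ref{th:sconn} rests on a similar idea. Our cores, however, lie inside the fragment that they generate, and those of Sect.~\ref{sec:rcore} need no specialisation step.

\subsubsection{Graph Decompositions.}
The cuts that we use are those underlying branch decompositions \cite{rs91}. The copying and discarding of variables in Sect.~\ref{sec:rcore} resembles the diagrammatic calculus for conjunctive queries of Bonchi et al.\ \cite{bss18}, in which identifying two variables is a primitive operation. We also rely on the enumeration of cubic graphs \cite{wormald} and on the simplest case of the Gy\H{o}ri--Lov\'asz theorem \cite{gyori,lovasz}.

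\section{Problem Statement}

We first fix the clauses and inferences that we consider, and then the quantities to be determined.

\subsection{Preliminaries}

A \emph{clause} $C$ has one head literal $h(C)$ and a non-empty body $b(C)$. Each literal is a predicate variable applied to at least one term variable, and term variables may repeat. The predicate variables of a clause are pairwise distinct. We can therefore omit them and write $[x_1,\ldots,x_i]$ for $P(x_1,\ldots,x_i)$, so that a body is a multiset of tuples. From now on \emph{variable} means term variable, and clauses are taken up to renaming. An \emph{instance} of a clause is obtained by substituting variables for variables, without merging literals. We write $N$ for the number of literals of the clause under discussion, head included.

\emph{Resolution} takes two clauses renamed apart and applies a most general unifier (m.g.u.) of a body literal of the first and the head of the second. It replaces that literal, the \emph{pivot}, by the body of the second clause. An \emph{SLD-derivation} from a theory $T$ starts with a clause of $T$ and repeatedly resolves a body literal with a clause of $T$. \emph{Factoring} applies an m.g.u.\ of two body literals of the same arity and merges them. As in \cite{tc19}, both inferences also unify the predicate variables concerned. They keep the predicate variables of a clause distinct.

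\subsection{Derivation Reduction}

We write $T\vdash_S C$ if $C$ is an \emph{instance} of a clause with an SLD-derivation from $T$. We write $T\vdash_R C$ if $C$ \emph{itself} can be obtained from $T$ by resolution and factoring. No restriction is placed on intermediate clauses.

\begin{definition}[Basis]
An \emph{$S$-basis} of a set of clauses $\F$ is a subset $T\subseteq\F$ such that $T\vdash_S C$ for all $C\in\F$. The least size of an $S$-basis is $\kappa_S(\F)$. We define $R$-bases and $\kappa_R(\F)$ likewise. A \emph{core} is a finite basis in which no clause is derivable from the others.
\end{definition}

The next notion is more demanding, because it allows only one resolution step.

\begin{definition}[Reducibility]
A clause $C\in\F$ is \emph{$S$-reducible} if it is an instance of a resolvent of two clauses of $\F$ with smaller bodies than $C$. It is \emph{$R$-reducible} if this holds when the resolvent may first be factored any number of times. The reduction is \emph{exact} if no instance needs to be taken. The set $\F$ is reducible \emph{to body size $b$}, in any of these senses, if all its clauses of body size greater than $b$ are reducible.
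\end{definition}

We reason about derivations through the usual proof trees \cite{lloyd}. A \emph{$T$-tree} is a finite rooted tree with at least two nodes, labelled by tuples, in which each inner node and its children form an instance of a clause of $T$. Its \emph{yield} is the clause whose head is the root and whose body consists of the leaves.

\begin{proposition}[Trees]\label{prop:trees}
We have $T\vdash_S C$ if and only if $C$ is the yield of a $T$-tree. If $T\vdash_R C$, then some $T$-tree has root $h(C)$ and has all its leaf labels in $b(C)$.
\end{proposition}
\begin{proof}
Applying a substitution to a $T$-tree gives a $T$-tree. This accounts for instances and for factoring. For a resolution step, apply the m.g.u.\ to the trees of both premises and graft the second onto the pivot leaf of the first. In the case of $\vdash_R$, graft a copy onto every leaf that carries the label of the pivot.

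Conversely, expand the inner nodes of a $T$-tree one at a time from the root. Suppose that the current yield is an instance of a derived clause. The next expansion gives a unifier of one of its body literals with the head of a renamed clause of $T$. This unifier factors through the m.g.u., so the new yield is an instance of the resolvent.\qed
\end{proof}

Since trees can be substituted into trees, $\vdash_S$ is transitive, as is $\vdash_R$. A finite basis of least size is therefore a core.

\section{Fragments of Interest}

The graph $\Gr{C}$ has the literals of $C$ as vertices, two of them being adjacent when they share a variable. A set of literals is \emph{connected} if it induces a connected graph.

\begin{definition}[Fragments \cite{tc19}]
The \emph{connected} fragment $\Hc{a,n}$ consists of the clauses $C$ of arity at most $a$ and body size at most $n$ such that $\Gr{C}$ is connected. The \emph{2-connected} fragment $\Hcc{a,n}$ consists of those clauses of $\Hc{a,n}$ in which every variable occurs in at least two literals. We allow $n=\infty$.
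\end{definition}

Tourret and Cropper represent a fragment by its most general clauses. We keep all the clauses and express their convention through the instance allowed by $\vdash_S$. For graphs, as opposed to clauses, $k$-connectedness has its usual meaning of vertex connectivity.

\begin{definition}[Narrow Cut]
The \emph{boundary} $\partial A$ of a set $A$ of literals of $C$ is the set of variables that occur both in $A$ and outside $A$. A \emph{cut} is a set $A$ with $2\le|A|\le N-2$. In a fragment of arity $a$, it is \emph{narrow} if $|\partial A|\le a$.
\end{definition}

\begin{proposition}[Narrow Cuts]\label{prop:narrow}
A clause of $\Hc{a,\infty}$ or $\Hcc{a,\infty}$ with a narrow cut is exactly $S$-reducible in that fragment.
\end{proposition}
\begin{proof}
The boundary is non-empty. Add a pivot listing it to each side, as a body literal on the side of the head and as the head on the other. The two clauses have at most $N-1$ literals each and resolve to the given clause. They are connected, because every component of either side contains a boundary variable. On each side, a boundary variable occurs in the pivot and in another literal. Every other variable keeps all its occurrences.\qed
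\end{proof}

\begin{proposition}[Absence of Narrow Cuts]\label{prop:three}
If $C\in\Hc{a,\infty}$ has $N\ge4$ literals and no narrow cut, then $\Gr{C}$ is 3-connected.
\end{proposition}
\begin{proof}
Suppose that all the neighbours of a literal $L$ lie among two other literals $L_1,L_2$. Let $\alpha_i$ be the number of variables that occur in $L$ and $L_i$ and nowhere else, where $\alpha_1\ge\alpha_2$. Then $|\partial\{L,L_1\}|\le a-\alpha_1+\alpha_2\le a$, a contradiction. So all degrees are at least three.

Suppose now that deleting at most two literals disconnects the graph. Each component then has at least two literals, and so is a cut. The boundaries of two components are disjoint sets of variables of the deleted literals. There are at most $2a$ such variables, so one of the two cuts is narrow.\qed
\end{proof}

\begin{proposition}[Variable Splitting]\label{prop:split}
Let $x$ occur in at least four literals of $C\in\Hcc{a,\infty}$, and let $C'$ be obtained by replacing $x$ with a new variable $x'$ in two of them. Then $C'\in\Hcc{a,\infty}$ or $C$ has a narrow cut.
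\end{proposition}
\begin{proof}
Only connectedness can fail. In that case $\Gr{C'}$ has two components, one containing $x$ and the other $x'$. Each is a cut of $C$ with boundary $\{x\}$.\qed
\end{proof}

\section{The Fragment $\Hc{a,\infty}$ Has a Core of $a+1$ Clauses}\label{sec:conn}

It follows from \cite{tc19} that $\Hc{a,2}$ is an $S$-basis of $\Hc{a,\infty}$. We begin by finding how much of it is needed.

\begin{theorem}[Smallest $S$-Core of $\Hc{a,\infty}$]\label{th:sconn}
For every $a\ge1$ we have $\kappa_S(\Hc{a,\infty})=a+1$, and this size is attained within $\Hc{a,2}$.
\end{theorem}
\begin{proof}
A tree with one leaf uses only clauses of body size one. A basis therefore contains such a clause for each of the $a$ head arities. It also contains a clause with a larger body.

For the upper bound, take $F=[x]\la[x],[x]$ and
\[
E_i=[x_1,\ldots,x_i]\la[x_1,y_2,\ldots,y_{i+1}]\quad(i<a),\qquad E_a=[x_1,\ldots,x_a]\la[x_a].
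\]
If $a=1$, a connected clause has a single variable and the claim is clear. Let $a\ge2$. We build a tree with any prescribed yield. From a root of arity $i$, the clauses $E_i,\ldots,E_a$ lead to a monadic tuple $[s]$, and $F$ provides one copy of it for each body literal $[t_1,\ldots,t_j]$. Suitable instances of $E_1,\ldots,E_a$ lead from $[s]$ to $[t_1]$. Instances of $E_1,\ldots,E_{j-1}$ then lead to $[t_1,\ldots,t_j]$.\qed
\end{proof}

This proof makes full use of the final substitution, since the clause derived before it may be disconnected. Forbidding this costs less than a factor of two. Let
\[
\Rot=[x_1,\ldots,x_a]\la[x_a,x_1,\ldots,x_{a-1}].
\]

\begin{proposition}[Connected Generalisations]
For $a\ge2$ there is a set of $2a$ clauses of $\Hc{a,2}$ such that every $C\in\Hc{a,\infty}$ is an instance of a \emph{connected} clause with an SLD-derivation from this set.
\end{proposition}
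\begin{proof}
Write $\bar x_i=[x_1,\ldots,x_i]$. Take $\Rot$, the copying clause $\bar x_a\la\bar x_a,\bar x_a$, and for each $i<a$ the padding clause $\bar x_i\la\bar x_a$ and the truncating clause $\bar x_a\la\bar x_i$.

Root a spanning tree of $\Gr{C}$ at the head. For each body literal choose a position $q$ in it and a position $p$ in its parent that carry the same variable. Let $C'$ be the most general clause with the arities of $C$ and these equalities. It is connected and has $C$ as an instance.

To derive $C'$, first pad its head to arity $a$, or apply $\Rot$ $a$ times if it already has that arity. Then descend the spanning tree. Given the padded form of a literal, make one copy for each child, and one more for the literal itself unless it is the head. Truncate the latter to the right arity. In the copy for a child, rotate position $p$ to the front, truncate to arity one, pad, and rotate the front to position $q$. The result is the padded form of that child.\qed
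\end{proof}

\section{Cores of $\Hcc{2,n}$}\label{sec:two}

We now turn to 2-connected clauses. We first identify, at any arity, clauses that no basis can avoid. Two clauses have the same \emph{shape} if, after renaming, some bijection between their literals maps head to head and preserves the set of variables of each literal.

\begin{definition}[Rigid Clause]
A clause of $\Hcc{a,\infty}$ with $N\ge4$ is \emph{$a$-rigid} if each literal has $a$ distinct variables, each variable occurs in exactly three literals, and no cut is narrow.
\end{definition}

\begin{proposition}[Forced Shapes]\label{prop:forced}
If $C$ is $a$-rigid, $T\subseteq\Hcc{a,\infty}$ and $T\vdash_S C$, then $T$ contains a clause with the shape of $C$. In particular, $C$ is not $S$-reducible.
\end{proposition}
\begin{proof}
We claim that every variable of a $T$-tree occurs in at least two literals of its yield. This is clear if the root is the only inner node. Otherwise, cut the tree at another inner node $\nu$ into an upper and a lower tree, and use induction. A variable of $\nu$ occurs in a literal other than $\nu$ in each of the two yields. Any other variable occurs in two literals of one yield, neither of which is $\nu$. This proves the claim.

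Take a $T$-tree with yield $C$. Let $A$ be the set of leaves below an inner node $\nu$ other than the root. By the claim, a variable of $\partial A$ that is absent from $\nu$ would occur in two literals of $A$ and in two literals outside $A$. This is impossible, so $|\partial A|\le a$. If the tree had two branching nodes, the leaves below a lowest one would thus form a narrow cut.

Hence there is exactly one branching node. With its children it forms an instance $D\theta$ of some $D\in T$. In a 2-connected clause of body size one, both literals have the same variables, so $D\theta$ has the shape of $C$. Each literal of $D\theta$ has $a$ distinct variables, so $\theta$ is injective on each literal of $D$. Two variables with the same image would therefore share no literal, and their image would occur in at least four. Thus $\theta$ is injective and $D$ has the shape of $C$.\qed
\end{proof}

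For $C\in\Hcc{2,\infty}$, let $\Gamma_C$ be the multigraph whose vertices are the variables and whose edges are the literals. A literal with only one variable is a loop.

\begin{theorem}[Irreducible Dyadic Clauses]\label{th:cubic}
For $C\in\Hcc{2,\infty}$ with $N\ge4$, the following are equivalent: (1) $C$ is not $S$-reducible; (2) $\Gamma_C$ is a simple 3-connected cubic graph; (3) $C$ is 2-rigid.
\end{theorem}
\begin{proof}
Assume (1). By Prop.~\ref{prop:narrow} there is no narrow cut. A loop with an adjacent edge, two parallel edges, or the two edges at a vertex of degree two would form one. So $\Gamma_C$ is simple, with all degrees at least three. If a degree exceeded three, Prop.~\ref{prop:split} would give a clause $C'$ of the fragment in which the two edges at $x'$ form a narrow cut. Then $C'$ and its instance $C$ would be $S$-reducible. So $\Gamma_C$ is cubic. If deleting at most two vertices disconnected it, the edges meeting one component would form a narrow cut. This proves (2).

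Assume (2). Each side of a cut covers at least three vertices. If the boundary had at most two vertices, each side would cover a vertex outside it, and the boundary would separate these two vertices. This proves (3). Finally, (3) implies (1) by Prop.~\ref{prop:forced}.\qed
\end{proof}

The irreducible clauses of \cite{tc19} are special cases. Their graphs arise from $K_4$ by repeatedly replacing a vertex with a triangle.

Let $r(m)$ be the number, up to isomorphism, of simple 3-connected cubic graphs with at most $m$ edges, one of which is distinguished.

\begin{theorem}[Smallest $S$-Core of $\Hcc{2,n}$]\label{th:dyadic}
For every $n\ge2$ we have $\kappa_S(\Hcc{2,n})=7+r(n+1)$. A smallest core consists of one clause for each graph counted by $r(n+1)$, with the distinguished edge as head, together with:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
$A_1=[x,y]\la[y,x]$ & $B_1=[x,y]\la[x,z],[z,y]$ & $B_3=[x,y]\la[x],[y]$\\
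$A_2=[x]\la[x,x]$ & $B_2=[x,y]\la[x,y],[x,y]$ & $B_4=[x]\la[x,y],[y]$\\
$A_3=[x,x]\la[x]$ & &
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
The $A_i$ derive all of $\Hcc{2,1}$. Grafting such clauses at the root and leaves of a tree turns its yield into any clause of the same shape, so only shapes matter.

Consider body size two. If some variable occurs in all three literals, there is at most one other variable, and the shape is that of $B_2$ or of an instance of $B_1$. Otherwise the variables join the three literals in a triangle or a path, and the shape is that of $B_1$, $B_3$ or $B_4$. Larger bodies are covered by induction, using Th.~\ref{th:cubic}. The stated set is thus a basis.

Conversely, let $T$ be a basis. By Prop.~\ref{prop:forced} it contains $r(n+1)$ clauses of body size at least three. In a tree for $A_i$, all nodes have the same set of variables. Hence $T$ contains clauses of body size one with head and body arities $(2,2)$, $(1,2)$ and $(2,1)$.

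A tree for $B_i$ has one branching node, so some $D\in T$ has an instance $D\theta$ with the shape of $B_i$. Two variables of $D$ with the same image cannot share a literal whose image has two variables. For $B_1$ and $B_2$ they would thus need four literals. For $B_3$ and $B_4$ each would have to occur in both literals that contain the image, and one of these has two variables. So $\theta$ is injective, and $T$ contains all four shapes.\qed
\end{proof}

\begin{example}
A smallest core has $7$ clauses for $2\le n\le4$. It has $8$ for $5\le n\le7$, where $K_4$ is added. It has $11$ for $8\le n\le10$, where $K_{3,3}$ contributes one clause and the prism two.
\end{example}

\section{Cores of $\Hcc{a,n}$}\label{sec:high}

For higher arities we determine the size of a smallest core up to an exponential factor. In this section, implicit constants depend only on $a$. We construct rigid clauses by adding one argument at a time. Given a partition of the literals of a clause into triples, its \emph{extension} is obtained by appending to each literal a new variable that names its triple.

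\begin{proposition}[Rigidity Preserving Extension]\label{prop:ext}
Let $2\le k<a$, and let $C$ be $k$-rigid with $N$ divisible by $3$. The extension of $C$ by a uniformly random partition is $(k+1)$-rigid with probability $1-O(1/N)$.
\end{proposition}
\begin{proof}
Call a cut $A$ of $C$ \emph{tight} if $|A|\le N/2$ and $|\partial A|=k+1$. The extension is rigid unless some tight cut is a union of triples. A given set of size $3s$ is such a union with probability
\[
\binom{N/3}{s}\Big/\binom{N}{3s}\le\binom{N/3}{s}^{-2}.
\]

A tight cut is connected. Indeed, its components have disjoint boundaries, each of size at least $k$, and $2k>k+1$. Since $\Gr{C}$ has degree at most $2k$, there are $O(N)$ tight cuts of size at most $3k$. Each is a union of triples with probability $O(N^{-2})$.

As $C$ is connected, a cut is determined by its boundary and by the sides of the literals that contain boundary variables. So there are $O(N^{k+1})$ tight cuts in all. When $k<s\le N/6$, the probability above is $O(N^{-2k-2})$. A union bound completes the proof.\qed
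\end{proof}

We use two classical facts, both surveyed in \cite{wormald}. For even $m\to\infty$, the number of labelled simple cubic graphs on $m$ vertices is asymptotic to
\[
e^{-2}\frac{(3m)!}{(3m/2)!\,2^{3m/2}\,6^m},
\]
and the proportion of them that are 3-connected tends to one. Dividing by $m!$ gives at least $m^{m/2}2^{-O(m)}$ non-isomorphic 3-connected ones.

\begin{theorem}[Size of the $S$-Cores of $\Hcc{a,n}$]\label{th:count}
For every fixed $a\ge2$,
\[
\kappa_S(\Hcc{a,n})=n^{(2a/3-1)n}\,2^{\pm O(n)}.
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $N$ be the largest multiple of $3$ not exceeding $n+1$, and let $m=2N/3$. Choose one clause for each simple 3-connected cubic graph on $m$ vertices, up to isomorphism. By Th.~\ref{th:cubic}, this gives at least $N^{N/3}2^{-O(N)}$ clauses that are 2-rigid. Extend each of them $a-2$ times. At each stage there are $N!/(6^{N/3}(N/3)!)\ge N^{2N/3}2^{-O(N)}$ partitions, and for large $N$ at least half of them preserve rigidity by Prop.~\ref{prop:ext}. Thus at least $N^{(2a/3-1)N}2^{-O(N)}$ sequences of choices lead to $a$-rigid clauses.

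A sequence can be recovered from the resulting shape and two further items. The first is the stage at which each variable was added, for which there are at most $a^{aN}$ possibilities. It determines the initial graph up to isomorphism. The second is an isomorphism to the chosen representative, and a connected cubic graph has at most $m6^m$ automorphisms. Each shape therefore arises $2^{O(N)}$ times at most. By Prop.~\ref{prop:forced}, a basis contains all these shapes.

\emph{Upper bound.} Let $T$ consist of the clauses of $\Hcc{a,n}$ in which no variable occurs in more than three literals. Suppose that $T$ is not a basis. Take an underivable clause with the least body size and, subject to that, the most variables. By Prop.~\ref{prop:split} and Prop.~\ref{prop:narrow}, it is an instance of a clause of the fragment with more variables, or a resolvent of shorter ones. Both are contradictions.

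We count the clauses of $T$ with $N$ literals. The arities and the equalities inside each literal can be chosen in $2^{O(N)}$ ways. A variable that occurs in $j\le3$ literals is then described by $j-1\le2j/3$ \emph{links}, each a pair of positions. There are at most $2aN/3$ links, and $N-1$ of them form a spanning tree of the literals. Number the literals in depth-first order from the head. There are then $2^{O(N)}$ choices for this tree and its positions. The other links form a set of at most $t=\lfloor2aN/3\rfloor-N+1$ among at most $(aN)^2$ pairs. Since $t\ge N/3$, the number of such sets is at most
\[
(ea^2N^2/t)^t\le N^{(2a/3-1)N}2^{O(N)}.
\]
Summing over $N\le n+1$ gives the result.\qed
\end{proof}

The proof gives $a$-rigid clauses of unbounded size. Hence $\Hcc{a,\infty}$ has no finite $S$-basis for any $a\ge2$.

\section{Extension to Standard Resolution}\label{sec:res}

With factoring, the gap between the two fragments disappears and the final substitution is no longer needed for a finite core. We first determine the smallest cores, and then consider reduction by a single resolution step.

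\subsection{Cores of $a+1$ Clauses}\label{sec:rcore}

Let $a\ge2$. In addition to $\Rot$, we use the clauses:
\begin{align*}
W&=[x_1]\la[x_1,\ldots,x_a],[x_1,\ldots,x_a],\\
D_i&=[x_1,\ldots,x_i]\la[x_1,\ldots,x_{i-2},x_{i-1}],[x_1,\ldots,x_{i-2},x_i]\qquad(2\le i\le a),\\
\Shift&=[x_1,\ldots,x_a]\la[y,x_1,\ldots,x_{a-1}].
\end{align*}
Let $T^{2c}=\{W,D_2,\ldots,D_a,\Rot\}$ and $T^{c}=\{W,D_2,\ldots,D_a,\Shift\}$. Then $T^{2c}\subseteq\Hcc{a,2}$ and $T^c\subseteq\Hc{a,2}$.

\begin{proposition}[Completeness]\label{prop:complete}
Let $C$ have arity at most $a$. Then $T^c\vdash_R C$. If every head variable of $C$ occurs in its body, then also $T^{2c}\vdash_R C$.
\end{proposition}
\begin{proof}
Call a variable \emph{fresh} if it has a single occurrence in the current clause. Both theories support the following operations on the body.
\begin{itemize}
\item \emph{Shorten.} Resolve $[t_1,\ldots,t_i]$ with $D_i$ and factor the two new literals. This identifies $t_i$ with $t_{i-1}$ and deletes the last position. If $t_i$ is fresh, the deletion is the only effect.
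\item \emph{Place.} Let $p\le j\le a$. Resolve $[x]$ with $W$, factor the two new literals, resolve $p-1$ times with $\Rot$ or $\Shift$, and shorten $a-j$ times. This replaces $[x]$ by a tuple of arity $j$ with $x$ at position $p$ and fresh variables elsewhere.
\item \emph{Copy.} Resolve $[x]$ with $W$ and shorten each new literal $a-1$ times. All the new variables are identified with $x$, so $[x]$ is replaced by $[x],[x]$.
\item \emph{Create.} Place $x$ first in a pair and resolve with $D_2$. This replaces $[x]$ by $[x],[y]$ with $y$ fresh.
\end{itemize}
The theory $T^c$ supports one more.
\begin{itemize}
\item \emph{Discard.} Resolve $[x]$ with $W$, factor, resolve $a$ times with $\Shift$, and shorten $a-1$ times. This gives $[y]$ with $y$ fresh. Factoring it with another monadic literal removes it and changes nothing else.
\end{itemize}

Let $h(C)=[t_1,\ldots,t_i]$. We first derive $[x_1,\ldots,x_i]\la[x_1],\ldots,[x_i]$. For $i=1$, factor $W$ and shorten. For $i\ge2$, start from $D_i$, resolve with the clauses $D_j$ until the body is monadic, and factor equal tuples. Next, factor $[x_p]$ with $[x_q]$ whenever $t_p=t_q$. The head is now $h(C)$, and the body has one monadic literal for each head variable.

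Create a monadic literal for each other variable of $C$. Discard the literals of the head variables that are absent from $b(C)$, if there are any. Copy until each variable has one monadic literal for each of its occurrences in $b(C)$.

Finally, consider each body literal $[s_1,\ldots,s_j]$ of $C$. For $p=1,\ldots,j$, use one literal $[s_p]$ to place $s_p$ at position $p$ of a tuple of arity $j$. Factor these $j$ tuples together. At each position, all of them but one carry a fresh variable. The result is therefore $[s_1,\ldots,s_j]$, and no two variables of $C$ are identified. When all body literals have been treated, the clause is $C$.\qed
\end{proof}

\begin{proposition}[Optimality]\label{prop:optimal}
Let $a\ge2$ and $T\subseteq\Hc{a,\infty}$. If $T\vdash_R C$ for all $C\in\Hcc{a,2}$, then $|T|\ge a+1$.
\end{proposition}
\begin{proof}
Call a clause \emph{straight} if its body literals have a common arity and no variable occurs at two different positions of body literals. Let $I_i=[x_1,\ldots,x_i]\la[x_1,\ldots,x_i]$, and take a tree for $I_i$ as in Prop.~\ref{prop:trees}. The clause used at its root has head arity $i$. The clause used at a deepest inner node is straight with body arity $i$, since all children of that node are labelled $[x_1,\ldots,x_i]$.

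Suppose that $|T|\le a$. Then $T=\{C_1,\ldots,C_a\}$, where $C_i$ is straight, with head arity $i$ and body arity $\pi(i)$, for some permutation $\pi$. A head variable that is absent from the body stays absent under factoring and under resolution on a body literal. The head of $I_i$ must descend from that of $C_i$, so every head variable of $C_i$ occurs in its body. Let $f_i(p)$ be the position at which the $p$-th one does. In any $T$-tree, the entry at position $p$ of an inner node of arity $i$ reappears at position $f_i(p)$ of one of its children.

A tree for $[x,y]\la[x],[y]$ shows that $1$ and $2$ lie on the same cycle of $\pi$. In a tree for $I_2$, follow each of $x_1$ and $x_2$ from the root to a leaf by means of the maps $f_i$. Both paths start and end at arity $2$, so both visit arity $1$. From the last such visit on, the two paths have the same sequence of arities, and both start at position $1$. They therefore end at the same position. As all leaves are labelled $[x_1,x_2]$, this gives $x_1=x_2$, a contradiction.\qed
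\end{proof}

Together, Prop.~\ref{prop:complete} and Prop.~\ref{prop:optimal} give our main result.

\begin{theorem}[Smallest $R$-Cores]\label{th:main}
For every $a\ge2$,
\[
\kappa_R(\Hc{a,\infty})=\kappa_R(\Hcc{a,\infty})=a+1.
\]
The theories $T^c$ and $T^{2c}$, whose clauses have at most two body literals, are smallest cores of the respective fragments.
\end{theorem}

This does not contradict the irreducible triadic clause of \cite{tc19}, because our derivations may pass through clauses longer than their target.

\subsection{Exact Reducibility of $\Hc{a,\infty}$}\label{sec:rconn}

In \cite{tc19}, $\Hc{a,\infty}$ is shown to be $S$-reducible to body size two. Replacing the final substitution by factoring costs at most one body literal.

\begin{theorem}[Exact Reducibility]\label{th:exact}
For every $a\ge1$, $\Hc{a,\infty}$ is exactly $R$-reducible to body size three. It is exactly $R$-reducible to body size two if and only if $a\le2$.
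\end{theorem}
\begin{proof}
Let $C$ have head $h$ and $N\ge5$. By Prop.~\ref{prop:narrow} and Prop.~\ref{prop:three}, we may assume that $\Gr{C}$ is 3-connected. Fix four body literals and name them $u,v,w,z$ in a uniformly random order. Let $X$ be the set of variables that occur in $\{h,u\}$ and in $\{v,w\}$, and in no other literal.

Consider a variable $x$ that occurs in $k$ of the four fixed literals. If $x$ occurs in $h$, the probability that $x\in X$ is $0$ for $k=0$ and at most $1/2$ otherwise. If $x$ does not occur in $h$, it is at most $1/3$ for $k=2$, at most $1/4$ for $k=3$, and $0$ otherwise. The probability is thus at most $1/3+k/6$ in the first case and at most $k/6$ in the second. Summing over $x$, the expected size of $X$ is at most $a/3+4a/6=a$.

Fix an order with $|X|\le a$. If $X$ is empty, add to it one variable of $z$. Let $[X]$ be a tuple listing $X$, and put
\[
C_1=h\la[X],\ b(C)\setminus\{v,w\},\qquad C_2=[X]\la b(C)\setminus\{u\}.
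\]
Both clauses are shorter than $C$. They are connected, because $\Gr{C}$ stays connected after deleting $\{v,w\}$ or $\{h,u\}$, and $X$ meets what remains. Rename them apart, resolve on $[X]$, and factor the two copies of each literal outside $\{h,u,v,w\}$. These steps identify only the two copies of a variable. A variable with two copies lies in $X$ or in a factored literal, so its copies are identified. The result is $C$.

Now let $N=4$. There are three cuts up to complement, and a variable that occurs in $k$ literals lies in at most $k$ of their boundaries. Some boundary thus has at most $\lfloor4a/3\rfloor$ variables. For $a\le2$ this cut is narrow.

For $a\ge3$, take four literals with one variable for each pair of them, as in \cite{tc19}, and add $a-3$ variables common to all four. Every cut has $a+1$ boundary variables. Premises of body size at most two give a resolvent of body size at most three, which leaves no room for factoring. An exact reduction would thus make this clause the resolvent itself, and the pivot would give a narrow cut.\qed
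\end{proof}

\subsection{Reducibility of $\Hcc{a,\infty}$}\label{sec:rtwo}

We finally extend the $R$-reducibility of $\Hcc{2,\infty}$ \cite{tc19} to all arities, modulo unification as in that paper. The idea is that a premise can be made 2-connected by repeating literals.

Let $A$ be a set of literals and $X$ a set of variables. A literal of $A$ is \emph{loose} in $A$ if it has a variable outside $X$ that occurs in no other literal of $A$. Let $\lambda(A)$ be the number of such literals.

\begin{proposition}[Doubling]\label{prop:double}
Let $A$ and $B$ cover the literals of $C\in\Hcc{a,\infty}$, with $h(C)\in A\setminus B$. Let $X$ be a set of between $1$ and $a$ variables, each occurring in both $A$ and $B$. Suppose that $A\cup\{[X]\}$ and $B\cup\{[X]\}$ are connected, that $h(C)$ is not loose in $A$, and that
\[
|A|+\lambda(A)\le N-2,\qquad |B|+\lambda(B)\le N-2.
\]
Then $C$ is $R$-reducible.
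\end{proposition}
\begin{proof}
Add $[X]$ to $A$ as a body literal and to $B$ as a head, and repeat every loose literal. This gives two clauses of $\Hcc{a,\infty}$ that are shorter than $C$. Rename them apart, resolve on $[X]$, and factor all the copies of each literal of $C$. The substitution that undoes the renaming is a unifier for all these steps, so $C$ is an instance of the result.\qed
\end{proof}

The next fact is the usual step in the two-part case of the Gy\H{o}ri--Lov\'asz theorem \cite{gyori,lovasz}. We include its proof for completeness.

\begin{proposition}[Moving a Vertex]\label{prop:move}
Let $A$ and $B$ be non-empty connected sets that partition a 2-connected graph, with $|B|\ge2$. Some vertex can be moved from $B$ to $A$ so that both sets stay connected.
\end{proposition}
\begin{proof}
Fix $r\in B$. Since $r$ is not a cut vertex, some $v\in B\setminus\{r\}$ is adjacent to $A$. Choose such a $v$ for which the component of $r$ in $B\setminus\{v\}$ is largest. Any other component would contain a vertex $v'$ adjacent to $A$, since $v$ is not a cut vertex, and $v'$ would be a better choice.\qed
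\end{proof}

\begin{theorem}[$R$-Reducibility of $\Hcc{a,\infty}$]\label{th:step}
For every $a\ge3$, $\Hcc{a,\infty}$ is $R$-reducible to body size $20a$, but not to body size $a-1$. Moreover, $\Hcc{3,\infty}$ is not $R$-reducible to body size four.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $C$ have head $h$ and $N\ge20a$. As before, we may assume that $\Gr{C}$ is 3-connected. Choose a connected set $U$ of five literals containing $h$. Each of them has at most $a-1$ variables that occur in no other literal of $U$. For each such variable, add one more literal of $C$ that contains it. We obtain a connected set $Z\supseteq U$ of size $z\le5a$ in which every variable of $U$ occurs in at least two literals. Put $m=\lfloor N/2\rfloor-1$.

Suppose first that $\Gr{C}-Z$ has a component with at least $m$ literals. Its complement is connected. By Prop.~\ref{prop:move}, we can shrink the component to a connected set $B$ of size $m$ whose complement $A\supseteq Z$ is connected. Let $X$ consist of one variable of $\partial B$. No literal of $U$ is loose in $A$. Hence $|A|+\lambda(A)\le2(N-m)-5\le N-2$ and $|B|+\lambda(B)\le2m\le N-2$, so Prop.~\ref{prop:double} applies.

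Suppose instead that every component has at most $N/2-2$ literals. We group the components into two sets $Y_1$ and $Y_2$ with at least $z-3$ literals each. If some component has at least $z-3$ literals, let it be $Y_1$. Otherwise, add components to $Y_1$ until it first reaches that size, so that $|Y_1|<2(z-3)$. In both cases $N\ge4z$ gives $|Y_2|\ge z-3$.

Let $A=Z\cup Y_1$ and $B=(Z\setminus\{h\})\cup Y_2$, and let $X$ be the set of variables of $h$. All of them occur in $Z\setminus\{h\}$. The connectedness conditions hold, since $[X]$ takes the place of $h$ on the side of $B$. On either side, only literals of $Z\setminus U$ can be loose. Both sums in Prop.~\ref{prop:double} are thus at most $N-(z-3)+(z-5)=N-2$, and $C$ is $R$-reducible.

\emph{Lower bounds.} A connected $a$-regular simple graph defines a clause $C\in\Hcc{a,\infty}$. Its literals are the vertices, its variables are the edges, and any vertex serves as head. Suppose that $C$ is $R$-reducible with premises $C_1$ and $C_2$. The overall substitution maps their non-pivot literals onto those of $C$, and both pivots to a single tuple.

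Let $M_i$, $U_i$ and $V_i$ be the sets of vertices with, respectively, no preimage, one preimage and several preimages among the non-pivot literals of $C_i$. Then $M_1\cap M_2=\emptyset$. As $C_i$ has at most $N-2$ non-pivot literals, $|V_i|\le|M_i|-2$.

Consider an edge between $u\in U_i$ and a vertex of $M_i$. The corresponding variable in the preimage of $u$ must occur in a second literal of $C_i$, and only the pivot is possible. Hence at most $a$ edges in total join $U_1$ to $M_1$ or $U_2$ to $M_2$. Let $M_i$ be a smallest of $M_1,M_2$ and let $t=|M_i|$. Then $2\le t\le N/2$ and $|U_i|\ge N-2t+2$.

For $K_{a+1}$, at least $t(N-2t+2)$ edges join $U_i$ to $M_i$. This is concave in $t$, with values $2N-4$ and $N$ at the ends of the range. It is therefore at least $N=a+1$, a contradiction. This clause has body size $a$.

For $K_{3,3}$ we have $a=3$ and $N=6$. If $t=2$, then $U_i$ is the complement of $M_i$, and at least four edges join them. If $t=3$, then $M_1$ and $M_2$ partition the graph, and at least five edges run between them. Such an edge is counted unless it joins $V_1$ to $V_2$. These sets have at most one vertex each, so at least four edges are counted. Both cases are contradictions, and this clause has body size five.\qed
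\end{proof}

The last statement of the theorem is the conjecture of \cite{tc19} for standard resolution, and it implies the version for SLD-resolution. Table~\ref{tab:sum} collects our results.

\begin{table}[t]
\centering
\caption{Results for fixed $a\ge2$ and for $n\geq 2$. The last column gives the least body size to which the fragment is $R$-reducible.}
\label{tab:sum}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Fragment & $\kappa_S$ & $\kappa_R$ & One resolution step\\
\hline
$\Hc{a,\infty}$ & $a+1$ & $a+1$ & exactly: $2$ if $a=2$, $3$ if $a\ge3$\\
$\Hcc{a,\infty}$ & infinite & $a+1$ & modulo unification: $\Theta(a)$\\
$\Hcc{2,n}$ & $7+r(n+1)$ & $3$ & --\\
$\Hcc{a,n}$ & $n^{(2a/3-1)n}2^{\pm O(n)}$ & $a+1$ & --\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For every arity $a\ge2$, we have shown that $a+1$ clauses are necessary and sufficient to derive the connected or the 2-connected fragment by resolution and factoring. With SLD-resolution modulo unification, the same number is optimal for the connected fragment, whereas the cores of the 2-connected fragment grow superexponentially with the body size.

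Two bounds remain inexact. Theorem~\ref{th:count} leaves an exponential factor undetermined. Theorem~\ref{th:step} locates its threshold only up to a constant factor, and we do not know whether the threshold is five for $a=3$.

For ILP, our results show that factoring removes the syntactic obstacle found in \cite{tc19}, without pivots of higher arity. They do not show that a search using factoring is efficient, since our derivations pass through long and disconnected clauses. Controlling such a search is a question for future work.

\end{document}
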